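# How Small Can a Copositive Formulation of an Integer Fractional Quadratic Problem Be?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Amaral and Bomze write a fractional quadratic problem in $n$ integer variables, with $U$ values each, as a linear problem over completely positive matrices. The order of these matrices is about $2n\log_2U$, and $3n+1$ in the ternary case. We prove that every objective-independent formulation, of any feasible set $X$ in such a box, has order at least $\log_2|X|-O(U+\log n)$. In particular, the ternary problem needs order $1.58\,n-O(\log n)$. Among mixed-binary encodings that satisfy Burer's key condition, the $3n$ variables of the ternary formulation are the exact minimum, and base three is asymptotically optimal for large $U$. Outside that class we construct exact formulations of order at most $(1.766+o(1))\,n\log_2U$ as $U\to\infty$.

**Key words:** *copositive optimization, fractional quadratic optimization, ternary variables, conic extension complexity*

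**Mathematics Subject Classification:** *90C32, 90C11, 90C20, 90C22*

## 1 Introduction

### 1.1 Motivation and results

Given a finite set $X\subset\mathbb Z^n$ and quadratic functions $f,g$ with $g>0$ on $X$, consider

$$\min\left\{\frac{f(x)}{g(x)}:x\in X\right\}.\tag{1.1}$$

Amaral and Bomze [1] turn (1.1) into a linear problem over the completely positive cone, with structural constraints that do not depend on $f$ or $g$. They expand each integer variable in binary and apply Burer's technique [5]. Every bit comes with a slack variable, so it adds two to the matrix order. For ternary variables they give a separate formulation of order $3n+1$.

The order governs the size of the approximation hierarchies built on these formulations, so we ask how far it can be reduced. For a box $X$ with $U$ values in each of $n$ coordinates, the table gives the leading coefficient of $\log_2|X|$ in the order.

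| Formulation | Order per bit | Regime |
|---|---|---|
| Binary expansion [1] | $2$ | $U\to\infty$ |
| Best mixed-binary encoding (Theorem 2.4) | $3/\log_23=1.892\ldots$ | $U\to\infty$ |
| Polygon encoding (Corollary 2.6) | less than $1.766$ | $U\to\infty$ |
| Any copositive formulation (Theorem 2.3) | at least $1$ | $U$ fixed, $n\to\infty$ |

The last row is the main result. It allows arbitrarily many equations, arbitrary real coefficients and an arbitrary linear projection.

We work with cone lifts in the sense of [9]. Strong lower bounds are known for semidefinite lifts [8, 13, 14]. They do not carry over to the completely positive cone, over which lifts of linear order exist. For the ternary problem, whose semidefinite relaxations are studied in [15], counting dimensions gives only order $n+1$.

Several ingredients are borrowed. The lower bound uses the split inequalities of [6], a determinant normalization [12] (compare [4]), and a second-moment estimate of the kind used for random subset sums [11]. Interpolating to a half-integer is the idea behind Grigoriev's knapsack bound [10]. Our construction exploits the fact that a quadratic problem in $k$ nonnegative variables can have more than $3^{k/3}$ isolated solutions. This phenomenon, and the device of substituting one problem into the coordinates of another, are known from work on evolutionarily stable strategies [2, 3].

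### 1.2 Notation and preliminaries

We write $[a:b]=\{a,\dots,b\}$ and $\bar x=[1,x^\top]^\top$. The space of symmetric $d\times d$ matrices is $\mathcal M_d$, with the Frobenius norm. The completely positive cone $\mathcal C_d^*$ consists of the finite sums of matrices $vv^\top$ with $v\ge0$. By Carathéodory's theorem, $d^2$ summands suffice.

A *copositive formulation of $X$ of order $d$* consists of an affine subspace $\mathcal A\subseteq\mathcal M_d$ and a linear map $\pi$ such that

$$\pi(\mathcal A\cap\mathcal C_d^*)=\operatorname{conv}\{\bar x\bar x^\top:x\in X\}.$$

Every quadratic function of $x$ is a linear function of $\bar x\bar x^\top$. Thus (1.1) becomes a linear-fractional problem over $\mathcal A\cap\mathcal C^*_d$, and normalizing the denominator makes it linear, as in [1]. The *split inequalities* are the linearizations of

$$(a^\top x-c)(a^\top x-c-1)\ge0,\qquad a\in\mathbb Z^n,\ c\in\mathbb Z.$$

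Every formulation satisfies them.

An *encoding of $X$ with $k$ variables* consists of

- a bounded polyhedron $P=\{v\in\mathbb R^k_+:Cv=b\}$,
- a quadratic function $\varphi$ that is nonnegative on $P$, and
- an affine map $E$ that maps $\{v\in P:\varphi(v)=0\}$ onto $X$.

The following fact is standard [5, 17].

**Lemma 1.1.** *An encoding with $k$ variables gives a copositive formulation of order $k+1$.*

*Proof.* Impose on $Y\in\mathcal C^*_{k+1}$ the equation $Y_{00}=1$ and the linearizations of $\|Cv-b\|^2=0$ and $\varphi(v)=0$. Every nonzero vector $(\eta,w)\ge0$ in a decomposition of $Y$ then satisfies $Cw=\eta b$. Since $P$ is bounded, $\eta>0$. So $Y$ is a convex combination of matrices $\bar v\bar v^\top$ with $v\in P$. As $\varphi\ge0$ on $P$, all these $v$ are zeros of $\varphi$. Conversely, every such combination is feasible. Take for $\pi$ the congruence induced by $E$. □

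## 2 The Order of Copositive Formulations of Integer Fractional QPs

### 2.1 A lower bound for all formulations

Let $X\subseteq[0:U-1]^n$ be nonempty, with $U\ge2$. Integer translations of $X$ affect nothing below. Put

$$q=\operatorname{lcm}(1,\dots,U-1),\qquad \Delta F(t)=F(t+q)-F(t).$$

We will sum the lifted points over the hyperplanes $a^\top x=t$ and interpolate these sums to $t=c+\frac12$. The result violates a split inequality. If $2^d$ is much smaller than $|X|$, a cheap correction makes it completely positive.

The first lemma says that the sums vary smoothly when $a$ is random. Fix an integer $L\ge q$ and put $T=10nUL$. Let $a\in\mathbb Z^n$ have independent entries, each a sum of seven independent uniform elements of $[0:L-1]$.

**Lemma 2.1.** *Let $X'\subseteq X$, and let $b_x$, $x\in X'$, be vectors of Euclidean norm at most one. Put $F(t)=\sum_{x\in X':\,a^\top x=t}b_x$. Then, for $j\in\{1,3\}$,*

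$$\mathbb E\sum_{t\in\mathbb Z}\|\Delta^jF(t)\|\le\sqrt T\left(|X'|\,(2q)^jL^{-j-1/2}+5\sqrt{|X'|}\right).$$

*Proof.* Let $p_z$ be the probability mass function of $a^\top z$. Expanding the square gives

$$\mathbb E\sum_t\|\Delta^jF(t)\|^2=(-1)^j\sum_{x,y\in X'}\langle b_x,b_y\rangle\,(\Delta^{2j}p_{x-y})(-jq).$$

A term with $x=y$ has absolute value at most $\binom{2j}{j}\le20$.

For $z=x-y\ne0$, choose $i$ with $z_i\neq0$, and let $u$ be the uniform distribution on $z_i\cdot[0:L-1]$. Then $p_z$ is a convolution of seven copies of $u$ with another probability distribution. We have $\|u\|_\infty=1/L$, and $\|\Delta u\|_1\le2q/L$ because $z_i$ divides $q$. Applying the $2j\le6$ differences to separate copies of $u$ yields

$$\|\Delta^{2j}p_z\|_\infty\le(2q/L)^{2j}/L.$$

Finally, $\Delta^jF$ is supported on at most $T$ integers, so Cauchy–Schwarz gives the claim. □

Let $h=1/(2q)$ and

$$w_{-1}=\tfrac12h(h-1),\qquad w_0=1-h^2,\qquad w_1=\tfrac12h(h+1).$$

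Then $\sum_jw_jH(s+j)=H(s+h)$ for every quadratic polynomial $H$. Only $w_{-1}$ is negative, $|w_{-1}|\le1/(4q)$, and $\sum_j|w_j|\le2$. The next lemma says that this interpolation nearly preserves semidefiniteness at most places.

**Lemma 2.2.** *Let $Q$ and $N$ be finitely supported functions on $\mathbb Z$. Suppose that $N\ge0$ and that the values of $Q$ are positive semidefinite matrices of a common order at most $d$. For every integer $R\ge1$ there are a set $\mathcal E\subseteq\mathbb Z$ and numbers $\delta(c)\ge0$ such that*

$$\sum_jw_jQ(c+jq)+\delta(c)I\succeq0\qquad\text{for all }c\notin\mathcal E,$$

$$\sum_c\delta(c)\le3R^3\sum_t\|\Delta^3Q(t)\|,\qquad
\sum_{c\in\mathcal E}N(c-q)\le\frac{2d}R\sum_tN(t)+2d\sum_t|\Delta N(t)|.$$

*Proof.* Partition $\mathbb Z$ into progressions $\{c_0+sq:s\in[1:R]\}$, and consider one of them. Let $H(s)$ be the quadratic matrix polynomial that equals $Q(c_0+sq)$ for $s=0,1,2$. For $s\in[0:R+1]$,

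$$Q(c_0+sq)-H(s)=\sum_{i=0}^{s-3}\binom{s-1-i}{2}\Delta^3Q(c_0+iq).$$

This difference has norm at most $\varepsilon:=R^2\sum_{i=0}^{R-1}\|\Delta^3Q(c_0+iq)\|$.

Hence, for $\eta>0$, the matrix $H(s)+(\varepsilon+\eta)I$ is positive definite at these integers $s$. Its determinant is a nonzero polynomial of degree at most $2d$. So the matrix stays positive definite on $[s,s+1]$ for all but at most $2d$ values $s\in[1:R]$. Let $\eta\to0$ along a sequence on which this exceptional set is constant, and put the corresponding points $c=c_0+sq$ into $\mathcal E$. At the other points,

$$\sum_jw_jQ(c+jq)\succeq H(s+h)-2\varepsilon I\succeq-3\varepsilon I.$$

Set $\delta(c)=3\varepsilon$ on the progression.

Each of the at most $2d$ exceptional values $N(c-q)$ is bounded by

$$\frac1R\sum_{i=0}^{R-1}N(c_0+iq)+\sum_{i=0}^{R-1}|\Delta N(c_0+iq)|.$$

Summing over the progressions gives both estimates. □

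**Theorem 2.3.** *Let $X\subseteq[0:U-1]^n$ be nonempty, let $\mathcal A\subseteq\mathcal M_d$ be an affine subspace, and let $\pi$ be linear. Suppose that $\pi(\mathcal A\cap\mathcal C_d^*)$ contains $\bar x\bar x^\top$ for all $x\in X$ and satisfies all split inequalities. Then*

$$2^d\ge\frac{|X|}{(160\,nUq\,d^3)^{52}}.$$

*In particular, every copositive formulation of $X$ has order at least $\log_2|X|-O(U+\log n)$, with an absolute implied constant.*

*Proof.* **Step 1: grouping by support.** For $x\in X$ choose $Y_x\in\mathcal A\cap\mathcal C_d^*$ with $\pi(Y_x)=\bar x\bar x^\top$. Write $Y_x$ as a sum of at most $d^2$ nonzero terms $vv^\top$ with $v\ge0$. For $S\subseteq[1:d]$, let $Y_x^S$ be the sum of the terms whose vector $v$ has support exactly $S$. Put $X_S=\{x:Y_x^S\ne0\}$, and ignore the sets $S$ for which $X_S$ is empty. The sets $X_S$ cover $X$, since $Y_x\neq0$. With $\rho=(2^d/|X|)^{1/2}$, counting and Cauchy–Schwarz give

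$$\sum_S|X_S|\le d^2|X|,\qquad\sum_S\sqrt{|X_S|}\le d\rho|X|.\tag{2.1}$$

For each $S$, work on the sum of the ranges of the matrices $Y_x^S$. Choose a probability vector $\nu^S$ on $X_S$ that maximizes the determinant of $M_S=\sum_x\nu^S(x)Y_x^S$ on this space, and put

$$Z_x^S=M_S^{-1/2}\,Y_x^S\,M_S^{-1/2}.$$

Then $\sum_x\nu^S(x)Z_x^S=I$. Differentiating $\log\det$ in the direction $Y^S_x-M_S$ shows that $\|Z_x^S\|\le\operatorname{trace}Z_x^S\le d$. None of these choices depends on $a$.

Now define

$$Q_S(t)=\sum_{x\in X_S:\,a^\top x=t}Z_x^S,\qquad N_S(t)=|\{x\in X_S:a^\top x=t\}|,$$

$$V_1=\sum_{S,t}|\Delta N_S(t)|,\qquad V_3=\sum_{S,t}\|\Delta^3Q_S(t)\|.$$

Lemma 2.1 and (2.1) yield

$$\mathbb EV_1\le\sqrt T\,(2qd^2L^{-3/2}+5d\rho)|X|,\qquad
\mathbb EV_3\le d\sqrt T\,(8q^3d^2L^{-7/2}+5d\rho)|X|.\tag{2.2}$$

Let $\mathcal E_S$ and $\delta_S$ be given by Lemma 2.2 for $Q_S$ and $N_S$.

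**Step 2: signed weights and their corrections.** For $c\in\mathbb Z$ put $f_c(x)=(a^\top x-c)(a^\top x-c-1)$. Set $\mu_c(x)=w_j$ if $a^\top x=c+jq$ with $j\in\{-1,0,1\}$, and $\mu_c(x)=0$ otherwise. Since $hq=\frac12$,

$$\sum_c\sum_{x\in X}\mu_c(x)f_c(x)=|X|\sum_jw_j\,jq(jq-1)=-\frac{|X|}4.\tag{2.3}$$

We obtain $\mu_c'$ by adding to $\mu_c$ one nonnegative correction for each $S$:

1. If $N_S(c-q)=0$, add nothing.
2. Otherwise, if $N_S(c)=0$ or $c\in\mathcal E_S$, add $|w_{-1}|$ at every $x\in X_S$ with $a^\top x=c-q$.
3. In the remaining case, add $\delta_S(c)\nu^S$.

In cases 1 and 2, $\mu_c'$ is nonnegative on $X_S$. In case 3, the matrix $\sum_x\mu'_c(x)Y_x^S$ is positive semidefinite, and $X_S$ meets the hyperplane $a^\top x=c$.

**Step 3: the cost of the corrections.** In case 2, the sum (2.3) grows by

$$|w_{-1}|\,q(q+1)\,N_S(c-q)\le\tfrac q2N_S(c-q).$$

If $N_S(c)=0$, then $N_S(c-q)=|\Delta N_S(c-q)|$. In case 3, $c-q$ is a value of $a^\top x$ on $X$, so $f_c\le T^2$ on $X$ and the sum grows by at most $T^2\delta_S(c)$. By Lemma 2.2 and (2.1), the total increase is at most

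$$\Gamma:=\frac{qd^3}R|X|+2qdV_1+3R^3T^2V_3.$$

Put $m=10nU$, so that $T=mL$, and choose

$$R=16qd^3,\qquad K=Rm,\qquad L=32K^6.$$

Then $T\le K^8$, and (2.2) gives

$$\begin{aligned}
\frac{\mathbb E\Gamma}{|X|}&\le\frac1{16}+\frac{4q^2d^3m^{1/2}+24R^3q^3d^3m^{5/2}}L+\left(10qd^2T^{1/2}+15R^3d^2T^{5/2}\right)\rho\\
&\le\frac18+K^{25}\rho.
\end{aligned}$$

Suppose that the asserted inequality fails, which means $\rho<K^{-26}$. Then $\Gamma<|X|/4$ for some $a$. For this $a$, equation (2.3) gives an integer $c$ with

$$\sum_x\mu_c'(x)f_c(x)<0.\tag{2.4}$$

**Step 4: complete positivity.** Obtain $\mu$ from $\mu'_c$ by adding a large weight $\Lambda$ at every $x\in X$ with $a^\top x=c$. This preserves (2.4), because $f_c$ vanishes there. We claim that $\sum_x\mu(x)Y^S_x$ is completely positive for every $S$.

This is clear in cases 1 and 2. In case 3, $\sum_x\mu'_c(x)Y_x^S$ is a sum of at most $d$ terms $uu^\top$ with $u$ supported in $S$. The added weight contributes a term $\Lambda vv^\top$ with $v$ strictly positive on $S$, along with other completely positive terms. Now

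$$uu^\top+\lambda^2vv^\top=\tfrac12(\lambda v+u)(\lambda v+u)^\top+\tfrac12(\lambda v-u)(\lambda v-u)^\top,$$

and $\lambda v\pm u\ge0$ for large $\lambda$. This proves the claim.

Case 3 occurs for some $S$, since otherwise $\mu_c'\ge0$, contrary to (2.4). So the hyperplane meets $X$, and $\sum_x\mu(x)>0$ for large $\Lambda$. The matrix

$$Y=\frac{\sum_x\mu(x)Y_x}{\sum_x\mu(x)}$$

lies in $\mathcal A\cap\mathcal C_d^*$, but $\pi(Y)$ violates the split inequality for $f_c$. This contradiction proves the first assertion.

For the second we may assume $d\le\log_2|X|\le nU$. It remains to use Chebyshev's estimate $\log q=O(U)$. □

**Remark 1.** Decomposition and branching are suggested in [1] as a preprocessing step. Since Theorem 2.3 applies to every subset of the box, it covers these too. For fixed $U$, if $X$ is the union of $r$ sets with formulations of order at most $d$, then $r\,2^d\ge|X|/n^{O(1)}$.

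### 2.2 Mixed-binary encodings

Call an encoding *mixed-binary* if

$$\varphi(v)=\sum_{i\in B}v_i(1-v_i)+\sum_{\{i,j\}\in G}v_iv_j,$$

where $v_i\le1$ on $P$ for all $i\in B$. This is Burer's key condition. The class includes the constructions of [1], and it also allows continuous variables and complementarity constraints.

**Theorem 2.4.** *Every mixed-binary encoding of a finite set $X$ has at least $3\log_3|X|$ variables. The box $[0:U-1]^n$ has one with $3n\lceil\log_3U\rceil$ variables.*

*Proof.* Let the encoding have $k$ variables. By linear programming duality, the key condition gives identities

$$1-v_i=\alpha_i+\sum_j\alpha_{ij}v_j\quad\text{on }P\qquad(i\in B)$$

with nonnegative coefficients. So on $P$ the function $\varphi$ is a nonnegative combination of monomials $v_i$ and $v_iv_j$. The equation $\varphi=0$ therefore says that certain variables vanish, and that the support of $v$ is a stable set in a fixed graph on the remaining ones.

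Thus the zero set is a union of convex sets, one for each maximal stable set. The affine map $E$ is constant on each of them, because $X$ is finite. A graph on at most $k$ vertices has at most $3^{k/3}$ maximal stable sets, by the Moon–Moser theorem [16]. Hence $|X|\le3^{k/3}$.

For the construction let $t=\lceil\log_3U\rceil$. Represent each of $t$ digits by three binary variables with sum one. The first $t-1$ digits, in base three, produce $[0:3^{t-1}-1]$. The last digit adds $0$, $\lfloor\beta/2\rfloor$ or $\beta$, where $\beta=U-3^{t-1}$. The resulting values are exactly $[0:U-1]$. □

### 2.3 Beyond base three

Any finite set with an economical encoding can serve as a digit set, whatever its shape. The proof uses hashing and a covering argument in the style of [7].

**Theorem 2.5.** *Let $D\subset\mathbb Z^e$ be a fixed finite set with $|D|\ge2$ that has an encoding with $k$ variables. Then, as $U\to\infty$, the set $[0:U-1]$ has an encoding with at most*

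$$\frac{k}{\log_2|D|}\log_2U+O(\log\log U)$$

*variables, one of which is the encoded integer itself.*

*Proof.* Translate $D$ into some box $[0:M]^e$. Choose a prime $p$ between $\max(U,M+1)$ and twice that number, and let $t$ be least with $|D|^t\ge2p$.

Choose $\lambda_0$ and the entries of $\lambda\in\mathbb Z^{et}$ independently and uniformly from $[0:p-1]$. The residues of $\lambda_0+\lambda^\top z$ modulo $p$, for $z\in D^t$, are uniform and pairwise independent. By Chebyshev's inequality, a given residue is missed with probability at most $p/|D|^t\le\frac12$. Fix coefficients for which the set $W$ of missed residues has density at most $\frac12$.

Adding a term $\sigma b$ with a new binary variable $b$ replaces $W$ by $W\cap(W+\sigma)$. The average size of this set over $\sigma\in[0:p-1]$ is $|W|^2/p$. So for some $\sigma$ the new density is at most the square of the old one. After $r=\lceil\log_2\log_2p\rceil+1$ such steps, no residue is missed.

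Consequently, every $x\in[0:U-1]$ can be written as

$$x=\lambda_0+\lambda^\top z+\sum_{i=1}^r\sigma_ib_i-p\,\omega\tag{2.5}$$

with $z\in D^t$, $b\in\{0,1\}^r$ and $\omega\in[0:etM+r]$.

Encode $z$ by $t$ copies of the given encoding. Encode $b$ and the binary digits of $\omega$ with two variables per bit. Add variables $x,x'\ge0$ and the equations (2.5) and $x+x'=U-1$. Let $\varphi$ be the sum of the quadratic functions of all the parts.

At a zero of $\varphi$, the variable $x$ is an integer in $[0:U-1]$, and every such integer occurs. The number of variables is $kt+O(\log\log U)$. □

Let $\kappa$ be the infimum of $k/\log_2|D|$ over all encodings of finite integer sets $D$ with $|D|\ge2$, where $k$ is the number of variables.

**Corollary 2.6.** *As $U\to\infty$, the least number of variables in an encoding of $[0:U-1]^n$ is $(\kappa+o(1))\,n\log_2U$, uniformly in $n$. Moreover,*

$$1\le\kappa\le\frac{22}{\log_25632}<1.766.$$

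*In particular, this box has a copositive formulation of order at most $n\,(1.766\log_2U+O(\log\log U))$.*

*Proof.* Encodings of the coordinates combine to an encoding of their product. So the first assertion follows from Theorem 2.5 and the definition of $\kappa$.

Suppose that two zeros of $\varphi$ in $P$ have the same support. The segment joining them extends beyond both ends within $P$. On this line $\varphi$ has two double zeros, so it vanishes identically. Hence $E$ is constant on the segment. This shows $|D|\le2^k$, and so $\kappa\ge1$.

For the upper bound, consider the polygon with vertices $(j,j^2)$, $j\in[0:10]$. It is described by $s_i(\xi,\eta)\ge0$ for $i\in[0:10]$, where

$$s_0=10\xi-\eta,\qquad s_i=\eta-(2i-1)\xi+i(i-1)\quad(1\le i\le10).$$

Let $P$ consist of the pairs $(y,y')\in\mathbb R^{11}_+\times\mathbb R^{11}_+$ such that $y+y'=s(\xi,\eta)$ for some $(\xi,\eta)$. The affine map $s$ is injective. So this condition is a system of linear equations in $(y,y')$, and $\xi,\eta$ are affine functions on $P$. Put

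$$\varphi=\eta-\xi^2+\sum_{i=0}^{10}y_iy_i'.$$

On the polygon, $\eta-\xi^2$ is nonnegative and vanishes exactly at the eleven vertices. At each vertex two of the $s_i$ are zero and nine are positive integers. Each positive $s_i$ must be assigned entirely to $y_i$ or entirely to $y_i'$. So $\varphi$ has exactly $11\cdot2^9=5632$ zeros in $P$, all integral. Take these as $D$, and apply Theorem 2.5 and Lemma 1.1. □

The integer variables are themselves coordinates of this encoding. Linear equations and bounded continuous variables can therefore be appended as in [1], so it can replace binary expansion in the mixed-integer setting too.

## 3 Ternary Fractional Quadratic Problems

Let $\mathbb T=\{-1,0,1\}$. The encoding of $\mathbb T^n$ in [1] has $3n$ variables, and that of $\mathbb T^n\setminus\{0\}$ has $3n+1$.

**Theorem 3.1.** *Let $n\ge2$.*

(a) *Every mixed-binary encoding of $\mathbb T^n$ or of $\mathbb T^n\setminus\{0\}$ has at least $3n$ variables. Within this class, the first encoding of [1] is optimal and the second is within one variable of optimal.*

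(b) *Every copositive formulation of either set has order at least $n\log_23-O(\log n)$.*

(c) *The bound in (b) persists if only homogeneous $f$ and $g$ have to be handled. That is, it holds for $d$ whenever a linear subspace $\mathcal L\subseteq\mathcal M_d$ and a linear map $\pi$ satisfy*
$$\pi(\mathcal L\cap\mathcal C_d^*)=\operatorname{cone}\{xx^\top:x\in\mathbb T^n\}.$$

*Proof.* Part (a) follows from Theorem 2.4, since $3^n-1>3^{n-1/3}$. Part (b) is Theorem 2.3 with $U=3$.

For (c), write $x=(x_1,x')$ and let $\mathcal A=\{Y\in\mathcal L:\pi(Y)_{11}=1\}$. Then $\pi(\mathcal A\cap\mathcal C_d^*)$ contains $\bar x'\bar x'^\top$ for every $x'\in\mathbb T^{n-1}$. It satisfies the split inequalities, because

$$(a^\top x'-cx_1)\,\bigl(a^\top x'-(c+1)x_1\bigr)\ge0\qquad\text{for all }x\in\mathbb T^n.$$

Apply Theorem 2.3 to $\mathbb T^{n-1}$. □

## 4 Conclusions

For a fixed range, a copositive formulation needs at least one row per bit of its feasible set, up to an additive $O(\log n)$. Binary expansion uses two. For large ranges, base three is the best that mixed-binary modelling can do, and a quadratic constraint of a different kind does strictly better.

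We have not determined the exact constants for unrestricted formulations. For ternary variables the least order lies between $1.58\,n-O(\log n)$ and $3n+1$. For binary variables, Theorem 2.3 adds nothing to the dimension bound. For encodings of large ranges the constant is $\kappa\in[1,1.766)$. Its value depends on how many separated global solutions a quadratic problem can have, a close relative of the counting problems in [2, 3].
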